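# A Short Proof of Information Consistency for the Generalized Gaussian Process Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the information consistency theorem of Wang and Shi (2014) for Gaussian process regression with responses from an exponential family. We assume a bounded kernel, a known bounded mean function, a true function of finite reproducing kernel norm and a twice continuously differentiable inverse link. The prior is shifted to the true function, reflected and restricted to a unit cube, and the cube is then exchanged for a Gaussian weight. One Gaussian integral gives the log-determinant error bound for the expected excess log loss of the empirical Bayesian fit. No variational inequality or growth condition on the variance function is needed. If the kernel is uniformly bounded and continuous in the hyper-parameter, and the expected regret term is $o(n)$, then the expected Kullback–Leibler divergence is $o(n)$ for every consistent estimator. An example shows that the excess loss and the divergence, which the original statement does not distinguish, must be kept apart.

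## 1 Introduction

A generalized Gaussian process functional regression (GGPFR) model relates a non-Gaussian response $z(t)$ to functional covariates $x(t)$ by

$$E(z(t)\mid\tau)=h\big(\mu(t)+\tau(x(t))\big),\tag{1}$$

where $h$ is an inverse link, $\mu$ is a mean function and $\tau$ is a centered Gaussian process whose kernel has an estimated hyper-parameter. Wang and Shi (2014, Theorem 1) bound the loss from using this model for $n$ observations, in place of the true function $\tau_0$, by

$$\tfrac12\|\tau_0\|_k^2+\tfrac12E\log|I+\delta C_{nn}|+K.$$

Here $\|\cdot\|_k$ is the norm of the reproducing kernel Hilbert space (RKHS), $C_{nn}$ is the covariance matrix at the covariates, and $\delta,K$ are constants. They deduce information consistency when the middle term is $o(n)$.

Their proof applies convex duality to an auxiliary posterior built from pseudo-observations. It computes a divergence between Gaussian measures, bounds an exponential moment of a Taylor remainder, tunes a noise variance so that trace terms cancel, and ends with the representer theorem.

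The aim of this paper is to replace these steps by a direct estimate of the marginal likelihood. On a unit cube around $\tau_0$, a smooth log-likelihood has bounded curvature. The indicator of $[-\frac12,\frac12]$ has the same integral as $e^{-\pi t^2}$ and is more concentrated, so restricting to the cube costs no more than adding $2\pi$ to that curvature. This argument has three advantages: (1) it constructs no auxiliary posterior and inverts no matrix; (2) it needs no growth condition on the likelihood; and (3) it covers every twice continuously differentiable inverse link.

Section 2 gives the model and the conditions. Section 3 states the results and compares them with earlier work. Section 4 shows by an example that the original statement needs a qualification when the hyper-parameter is estimated. Section 5 is a brief discussion. The proofs are in the appendices.

## 2 Generalized Gaussian process functional regression model

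### 2.1 The Model

We consider one curve, observed at $t_1,\ldots,t_n$. The covariates $\mathbf X_n=(x_1,\ldots,x_n)$ are independent and identically distributed in $\mathcal X\subset\mathbb R^Q$. Given $\mathbf X_n$ and $\tau$, the responses $\mathbf z_n=(z_1,\ldots,z_n)$ are independent, with means (1) and densities

$$\exp\Big\{\frac{z_i\alpha_i-b(\alpha_i)}{a(\phi)}+c(z_i,\phi)\Big\}.\tag{2}$$

The parameter $\alpha_i$ lies in an open interval on which $b$ is smooth and $b''>0$. The data are generated with $\tau=\tau_0$.

The prior has a measurable kernel $k(\cdot,\cdot;\vartheta)$, where $\vartheta\in\Theta\subset\mathbb R^d$. We fix $\theta\in\Theta$, put $C_{nn}=(k(x_i,x_j;\theta))_{i,j\le n}$, and assume the following.

**(C1)** The dispersion $\phi$ is fixed, $\mu$ is known and bounded, and $h$ is a twice continuously differentiable map from $\mathbb R$ into the range of $b'$.

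**(C2)** The kernel $k(\cdot,\cdot;\theta)$ is bounded, and $\tau_0$ has finite norm $\|\tau_0\|_k$ in its RKHS.

The reproducing property and the Cauchy–Schwarz inequality give

$$\Big(\sum_iu_i\tau_0(x_i)\Big)^2\le\|\tau_0\|_k^2\;u^TC_{nn}u,\qquad u\in\mathbb R^n.\tag{3}$$

Taking $n=1$ shows that $R=1+\sup|\tau_0|$ is finite.

Let $\ell_i(s)$ be the logarithm of (2) when $\tau(x_i)=s$, so that $\alpha_i=(b')^{-1}(h(\mu(t_i)+s))$. Put $y_i=1+|z_i|$. There are constants $c_S$, for each $S>0$, and $\gamma$, none depending on $i$ or $n$, such that

$$|\ell_i'(s)|,\ |\ell_i''(s)|\le c_Sy_i\quad\text{for }|s|\le S,\qquad E(y_i^2\mid\mathbf X_n)\le\gamma^2.\tag{4}$$

Indeed, the derivatives are affine in $z_i$ with coefficients continuous in $\mu(t_i)+s$. The mean and variance of $z_i$ are continuous functions of the bounded quantity $\mu(t_i)+\tau_0(x_i)$.

### 2.2 Empirical Bayesian Learning

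Write $L(u)=\exp\sum_i\ell_i(u_i)$. Given $\mathbf X_n$, the true and the marginal densities of the responses are

$$p_0(\mathbf z_n)=L(\tau_0(x_1),\ldots,\tau_0(x_n)),\qquad p(\mathbf z_n;\vartheta)=E_gL(g),$$

where $g$ is a centered normal vector with covariance matrix $(k(x_i,x_j;\vartheta))$. For an estimator $\hat\theta_n$, let $p_{gp}=p(\cdot\,;\hat\theta_n)$ and $\hat C_{nn}=(k(x_i,x_j;\hat\theta_n))$.

The empirical Bayesian estimator for the curve maximizes $p(\mathbf z_n;\vartheta)$ over $\Theta$. In particular it satisfies

$$p(\mathbf z_n;\hat\theta_n)\ge p(\mathbf z_n;\theta).\tag{5}$$

An estimator that uses other curves, or an approximate likelihood, need not satisfy (5). For such estimators we use the following condition.

**(C3)** The kernel is bounded on $\mathcal X\times\mathcal X\times\Theta$ and continuous in $\vartheta$ for each pair of covariate values, and $\hat\theta_n\to\theta$ in probability.

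## 3 Consistency

Regret bounds for Gaussian priors were obtained by Kakade and Ng (2005) in finite dimensions, and by Kakade, Seeger and Foster (2006) and Seeger, Kakade and Foster (2008) for Gaussian processes. These papers use the variational argument and require bounded curvature of the log-likelihood. Wang and Shi (2014) extended the argument to $|b''(\alpha)|\le e^{\kappa\alpha}$, which admits Poisson responses. Related results were given for $t$-processes by Wang, Shi and Lee (2017) and for multivariate counts by Sofro, Shi and Cao (2017).

Our proof is closer to the method of restricting the prior to a neighborhood of the truth (Barron, 1999; van der Vaart and van Zanten, 2011). Its two devices are classical. Shifting and reflecting is the usual way to bound the Gaussian measure of a shifted ball (Kuelbs, Li and Linde, 1994; van der Vaart and van Zanten, 2008). The comparison of a cube with $e^{-\pi\|u\|^2}$ is due to Vaaler (1979), building on Kanter (1977), and we include its proof. What we add is the observation that together they give the log-determinant bound.

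Information consistency is defined through $E\,D[p_0,p_{gp}]$, where $D[p,q]=\int p\log(p/q)$. Since $\hat\theta_n$ depends on the data, this expression has two meanings:

$$D_n=E\log\frac{p_0(\mathbf z_n)}{p(\mathbf z_n;\hat\theta_n)},\qquad D_n^*=E\Big(D[p_0,p(\cdot\,;\vartheta)]\Big|_{\vartheta=\hat\theta_n}\Big).$$

In $D_n$ the estimator varies with the responses being integrated. This is an expected excess log loss and may be negative, so consistency means $\limsup D_n/n\le0$. In $D_n^*$ the estimator is held fixed in the integral. Then $D_n^*\ge0$, and consistency means $D_n^*/n\to0$. The two quantities agree when the hyper-parameter is known.

**Theorem 1:** Assume (C1) and (C2), and put $\delta_0=2\pi+\gamma c_R$.

(i) For the empirical Bayesian estimator, or any estimator satisfying (5), such as $\hat\theta_n=\theta$, we have

$$\frac1nD_n\le\frac1{2n}\|\tau_0\|_k^2+\frac1{2n}E\log|I+\delta C_{nn}|+\frac Kn\tag{6}$$

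for every $n$, with $\delta=\delta_0$ and $K=0$.

(ii) Suppose instead that $\rho^{-1}C_{nn}\preceq\hat C_{nn}\preceq\rho C_{nn}$ almost surely, in the positive semidefinite order, for a constant $\rho\ge1$. Then (6) holds for both $D_n$ and $D_n^*$, with $\delta=\rho\delta_0$ and $K=(\rho-1)\|\tau_0\|_k^2/2$.

In each case the corresponding information consistency follows if the expected regret term satisfies

$$E\log|I+\delta C_{nn}|=o(n).\tag{7}$$

**Theorem 2:** Assume (C1)–(C3) and (7). Then $D_n^*/n\to0$ and $\limsup D_n/n\le0$, however $\hat\theta_n$ depends on the data.

Theorem 1 is proved in Appendix A and Theorem 2 in Appendix B.

**Remark 1.** The proof of Wang and Shi is written for the canonical link and $\mu=0$, a special case of (C1). We do not use their growth condition on $b''$. Condition (7) does not depend on the value of $\delta>0$, because $\log(1+\lambda t)\le\max(1,\lambda)\log(1+t)$ for $\lambda,t\ge0$.

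**Remark 2.** The original theorem asserts both the bound (6) and a limit equal to zero. We prove the bound for $D_n$ and the limit for $D_n^*$. The two remaining combinations are false under the original hypotheses: in Section 4, $D_n/n$ stays below a negative constant and $D_n^*$ violates (6). The original proof infers $\hat C_{nn}^{-1}C_{nn}-I\to0$ from continuity of the kernel, which does not follow because the matrices grow with $n$. Theorem 1(ii) shows that uniform comparability of the matrices is enough to restore the full statement.

**Remark 3.** Theorem 2 covers estimators based on several curves or on a Laplace approximation, provided that they are consistent. In (C3) we take boundedness of the kernel to be uniform in $\vartheta$. Suppose that it is uniform only on a neighborhood of $\theta$. Replacing $\hat\theta_n$ by $\theta$ outside that neighborhood and applying Theorem 2 shows that $D[p_0,p_{gp}]/n\to0$ in probability, with the estimator held fixed in the integral.

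## 4 An example

Take Bernoulli responses with $h(s)=1/(1+e^{-s})$, so that $b''(\alpha)\le e^\alpha$. Let $\mu=\tau_0=0$, and let the covariates be uniform on $[0,1)$.

For $l=1,2,\ldots$ in turn, list all $\pm1$-valued functions that are constant on the dyadic intervals of length $2^{-l}$. Call the resulting sequence $s_1,s_2,\ldots$, and let $l_j$ be the level at which $s_j$ is listed. Put $\Theta=[-1,1]$, $\theta=0$ and $k(\cdot,\cdot;0)=0$. For $j\le1/|\vartheta|<j+1$, put

$$k(x,x';\vartheta)=\eta(\vartheta)s_j(x)s_j(x'),\qquad\eta(\vartheta)=l_j^{-1/2}\sin^2(\pi/\vartheta).$$

This kernel is bounded by one and continuous in $\vartheta$. The right side of (6) is $K/n$. Let $\hat\theta_n$ be the empirical Bayesian estimator, taking the smallest maximizer in case of ties.

**(i) The estimator is consistent.** Let $N$ count the indices with $2z_i-1=s_j(x_i)$, and put $q=h(\sqrt\eta\,\xi)$ with $\xi$ standard normal. Since $q$ and $1-q$ have the same law, Hölder's inequality gives

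$$p(\mathbf z_n;\vartheta)=E_\xi\{q^N(1-q)^{n-N}\}\le E_\xi q^n,$$

with equality if $N=n$. For $n\ge2$ the right side increases strictly with $\eta$, because $q^n+(1-q)^n$ increases with $|q-\frac12|$.

By the Borel–Cantelli lemma, almost surely for all large $n$ the covariates lie in distinct intervals of level $n$. Some $\vartheta$ then has $N=n$ and $\eta=n^{-1/2}$. Hence

$$\eta(\hat\theta_n)\ge n^{-1/2},\qquad\frac{p_{gp}(\mathbf z_n)}{p_0(\mathbf z_n)}\ge\{2h(1)\}^nP(\xi\ge n^{1/4})=\{2h(1)\}^ne^{-o(n)}.\tag{8}$$

For each fixed $j$ we have $N/n\to\frac12$ almost surely. The likelihood ratio at every $\vartheta$ belonging to that $j$ is therefore at most $2^n(N/n)^N(1-N/n)^{n-N}=e^{o(n)}$. As $2h(1)>1$, it follows that $\hat\theta_n\to0$ almost surely. Thus all the hypotheses of Wang and Shi hold.

**(ii) $D_n/n$ does not tend to zero.** By (5), $p_{gp}(\mathbf z_n)\ge p_0(\mathbf z_n)$. Fatou's lemma and (8) give $\limsup D_n/n\le-\log\{2h(1)\}<0$.

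**(iii) $D_n^*$ violates (6).** Fix $\vartheta$ with $\eta\ge n^{-1/2}$, and consider the event $|N/n-\frac12|\le n^{-1/3}$. By Chebyshev's inequality, its probability under $p_0$ tends to one, while its probability under $p(\cdot\,;\vartheta)$ is at most

$$P\big(|q-\tfrac12|\le2n^{-1/3}\big)+n^{-1/3}=O(n^{-1/12}).$$

So $D[p_0,p(\cdot\,;\vartheta)]\to\infty$ uniformly over such $\vartheta$. By (8) and Fatou's lemma, $D_n^*\to\infty$, and no constant $K$ suffices.

## 5 Discussion

We have derived the error bound from the behavior of the likelihood within distance $\frac12$ of the true latent values. Poisson responses therefore need the same argument as binomial or normal ones. The exponential family enters only through (4), so the proofs apply to any twice continuously differentiable log-likelihood with those two properties.

We have treated the mean function as known, as in the original theorem. We have not determined which regular kernel families satisfy (6) for $D_n^*$ when length-scales are estimated. By Section 4, an answer must use more than continuity of the kernel and consistency of the estimator.

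# Supplementary Materials

## APPENDIX A. Technical details for the error bound

We use the fact that marginals preserve log-concavity: if $G(t,\xi)$ is log-concave on $\mathbb R\times\mathbb R^n$, then so is $t\mapsto\int G(t,\xi)\,d\xi$ (Prékopa, 1973).

In the two lemmas, $g\sim N(0,C)$ in $\mathbb R^n$, where $C$ may be singular, and expectations are over $g$. Let $\chi$ be the indicator of $[-\frac12,\frac12]$.

**Lemma 1:** If $F:\mathbb R^n\to[0,1]$ is Borel, even and log-concave, then

$$E\Big[F(g)\prod_i\chi(g_i)\Big]\ge E\Big[F(g)\prod_ie^{-\pi g_i^2}\Big].$$

*Proof.* Exchange the factors one at a time. The other factors are even and log-concave and can be absorbed into $F$, so it suffices to show that $E[F(g)\{\chi(g_i)-e^{-\pi g_i^2}\}]\ge0$. This is trivial if $C_{ii}=0$.

Otherwise write $g=g_iu+A\xi$, with a fixed vector $u$, a fixed matrix $A$ and a standard normal vector $\xi$ independent of $g_i$. If $\varphi$ is the density of $g_i$, the expectation equals

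$$\int\{\chi(t)-e^{-\pi t^2}\}\,\psi(t)\,dt,\qquad\psi(t)=\varphi(t)\,EF(tu+A\xi).$$

The function $\psi$ is even and, by Prékopa's theorem, log-concave. It is therefore nonincreasing in $|t|$. Since $\chi(t)$ and $e^{-\pi t^2}$ both integrate to one, we may replace $\psi(t)$ by $\psi(t)-\psi(\frac12)$. Both factors of the integrand are then nonnegative for $|t|\le\frac12$ and nonpositive elsewhere. $\Box$

**Lemma 2:** Let $f\in\mathbb R^n$ satisfy $(u^Tf)^2\le r^2u^TCu$ for all $u$. Let $W=\operatorname{diag}(w_i)$, where $w_i\ge2\pi+|\ell_i''(s)|$ whenever $|s-f_i|\le\frac12$. Then

$$\log L(f)-\log EL(g)\le\tfrac12r^2+\tfrac12\log|I+WC|.$$

*Proof.* The vector $f$ is orthogonal to the null space of $C$, so $f=C\lambda$ for some $\lambda$. Taking $u=\lambda$ gives $\lambda^TC\lambda\le r^2$. Weighting $N(0,C)$ by $\exp(-\lambda^Tg-\frac12\lambda^TC\lambda)$ turns it into $N(-f,C)$. Therefore

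$$EL(g)=e^{-\lambda^TC\lambda/2}\,E\big[L(f+g)e^{-\lambda^Tg}\big]\ge e^{-r^2/2}\,E\sqrt{L(f+g)L(f-g)},\tag{9}$$

where we averaged over $g$ and $-g$ and used the arithmetic–geometric mean inequality.

For $|t|\le\frac12$, Taylor's theorem gives

$$\tfrac12\{\ell_i(f_i+t)+\ell_i(f_i-t)\}\ge\ell_i(f_i)-\tfrac12(w_i-2\pi)t^2.$$

Restricting to the cube and applying Lemma 1, we obtain

$$\frac{E\sqrt{L(f+g)L(f-g)}}{L(f)}\ge E\prod_i\chi(g_i)e^{-(w_i-2\pi)g_i^2/2}\ge Ee^{-g^TWg/2}=|I+WC|^{-1/2}.$$

Together with (9), this proves the lemma. $\Box$

*Proof of Theorem 1.* (i) Take $f_i=\tau_0(x_i)$, $r=\|\tau_0\|_k$ and $w_i=2\pi+c_Ry_i$. By (3) and (4), Lemma 2 applies with $C=C_{nn}$. With (5) it gives

$$\log p_0(\mathbf z_n)-\log p_{gp}(\mathbf z_n)\le\tfrac12\|\tau_0\|_k^2+\tfrac12\log|I+WC_{nn}|.\tag{10}$$

The function $\log|I+WC|=\log|I+C^{1/2}WC^{1/2}|$ is concave and increasing in $W$, and $E(w_i\mid\mathbf X_n)\le\delta_0$. Taking expectations in (10) and using Jensen's inequality given $\mathbf X_n$ proves (6).

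(ii) Apply Lemma 2 with the same $f$ and $W$, but with $C=\hat C_{nn}$ and $r^2=\rho\|\tau_0\|_k^2$. Use $|I+W\hat C_{nn}|\le|I+\rho WC_{nn}|$ and take expectations as before. This bounds $D_n$ for any dependence between $\hat\theta_n$ and $\mathbf z_n$. It therefore bounds $D_n^*$, which is $D_n$ with $\mathbf z_n$ replaced by a fresh draw from $p_0$, independent of $\hat\theta_n$ given $\mathbf X_n$. $\Box$

**Remark A.1.** For the canonical link, $\ell_i''(s)=-b''(\mu(t_i)+s)/a(\phi)$ does not involve $z_i$. We may then take $W=\delta I$ with a constant $\delta$. Under (5), inequality (10) becomes the pointwise bound in Lemma 1 of Wang and Shi, with $K=0$.

**Remark A.2.** In the cases treated earlier, even Prékopa's theorem can be avoided. If $-\ell_i''\le\delta$ everywhere, (9) and the Gaussian integral give the bound of Seeger et al. (2008) at once.

If the link is canonical and $b''(\alpha)\le e^{\kappa|\alpha|}$, the square root in (9) is at least $L(f)\exp(-\frac c2\sum_ig_i^2e^{\kappa|g_i|})$ for a constant $c$. Let $C_{ii}\le v$ for all $i$, and put $\delta=cE(\xi^2e^{\kappa\sqrt v|\xi|})$ with $\xi\sim N(0,1)$. From $e^x\ge1+x$ we get

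$$Ee^{-\frac c2\sum_ig_i^2e^{\kappa|g_i|}}\ge E\Big[e^{-\delta\|g\|^2/2}\Big\{1+\tfrac12\sum_ig_i^2\big(\delta-ce^{\kappa|g_i|}\big)\Big\}\Big]\ge|I+\delta C|^{-1/2}.$$

For the last step, the normalized weight $e^{-\delta\|g\|^2/2}$ makes $g$ centered normal with covariance $C(I+\delta C)^{-1}\preceq C$, so each summand has nonnegative mean. This weighted law is a centered version of the auxiliary posterior in the earlier proofs.

## APPENDIX B. Technical details for consistent estimators

We use Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Horn and Johnson, 2013, Section 7.8). It lets us apply continuity to matrices of a fixed size.

*Proof of Theorem 2.* As in Theorem 1(ii), it suffices to prove $\limsup D_n/n\le0$ for arbitrary dependence between $\hat\theta_n$ and the data. The same bound then holds for $D_n^*$, which is nonnegative.

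Let $v$ bound the kernel, and fix $0<\varepsilon<1$. Finite combinations of kernel sections are dense in the RKHS, and convergence there implies uniform convergence. So there is a finite sum

$$f(x;\vartheta)=\sum_j\beta_jk(x,x_j^*;\vartheta)\quad\text{with}\quad\sup_x|f(x;\theta)-\tau_0(x)|\le\varepsilon.$$

Put $B=\sum_j|\beta_j|$. For every $\vartheta$, the function $f(\cdot;\vartheta)$ is bounded by $vB$ and has squared norm at most $vB^2$ in the RKHS of $k(\cdot,\cdot;\vartheta)$. Hence Lemma 2 applies with $C=\hat C_{nn}$, $f_i=f(x_i;\hat\theta_n)$ and $w_i=cy_i$, where $c=2\pi+c_{vB+1}$. Using (4) to pass from $\tau_0$ to $f(\cdot;\theta)$ and then to $f(\cdot;\hat\theta_n)$, we obtain

$$\log\frac{p_0(\mathbf z_n)}{p_{gp}(\mathbf z_n)}\le\frac{vB^2}2+c_R\varepsilon\sum_iy_i+\sum_iw_i\big|f(x_i;\hat\theta_n)-f(x_i;\theta)\big|+\frac12\log|I+W\hat C_{nn}|.\tag{11}$$

Fix $m$ and divide $\{1,\ldots,n\}$ into $\lceil n/m\rceil$ blocks $J$ of size at most $m$. Write $C_J(\vartheta)$ and $W_J$ for the corresponding submatrices. Using the operator norm, put

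$$\Delta_J(\vartheta)=\max_{i\in J}|f(x_i;\vartheta)-f(x_i;\theta)|+\|C_J(\vartheta)-C_J(\theta)\|.$$

Then $C_J(\vartheta)\preceq C_J(\theta)+\Delta_J(\vartheta)I$. With $A=I+W_J^{1/2}C_J(\theta)W_J^{1/2}\succeq I$, concavity of the log-determinant gives

$$\log|I+W_JC_J(\vartheta)|\le\log|A+\Delta_J(\vartheta)W_J|\le\log|A|+\Delta_J(\vartheta)\operatorname{tr}W_J.$$

By Fischer's inequality for $I+W^{1/2}\hat C_{nn}W^{1/2}$, the last two terms of (11) therefore sum to at most

$$\frac12\sum_J\log|I+W_JC_J(\theta)|+\frac32\sum_J\Delta_J(\hat\theta_n)\sum_{i\in J}w_i.\tag{12}$$

Each $\Delta_J$ is continuous in $\vartheta$, vanishes at $\theta$, increases with $J$ and is bounded by $M=2v(B+m)$. As the covariates are independent and identically distributed, for every $\zeta>0$,

$$\max_JE\Delta_J(\hat\theta_n)^2\le E\sup_{\|\vartheta-\theta\|\le\zeta}\Delta_{\{1,\ldots,m\}}(\vartheta)^2+M^2P(\|\hat\theta_n-\theta\|>\zeta).$$

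Letting $n\to\infty$ and then $\zeta\to0$, dominated convergence shows that the left side tends to zero. By the Cauchy–Schwarz inequality and (4), the second term of (12) has expectation $o(n)$.

Jensen's inequality, as in Appendix A, bounds the expectation of each log-determinant in (12) by $E\log|I+c\gamma C_{mm}|$. This includes a shorter block, since adding covariates cannot decrease that determinant. Hence

$$\limsup_{n\to\infty}\frac{D_n}n\le c_R\gamma\varepsilon+\frac1{2m}E\log|I+c\gamma C_{mm}|.$$

The constant $c$ does not depend on $m$, so the last term tends to zero as $m\to\infty$, by (7) and Remark 1. Since $c_R\gamma$ does not depend on $\varepsilon$, letting $\varepsilon\to0$ completes the proof. $\Box$
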